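\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mto}{\rightrightarrows}
\newcommand{\ball}{\mathcal B}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm i}

\title{Input-to-State Stability of Newton Methods at Nonisolated Solutions: Sharp Conditions and Optimal Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a regularized Newton method with restarts is locally input-to-state stable for generalized equations that are H\"older metrically subregular at one solution, provided that a small-gain condition holds. Solutions need not be isolated, and the linearized inclusions need not be solvable. We then show that no deterministic method is uniformly stable without the small-gain condition, that our gain is asymptotically optimal, and that the two evaluation points we use per iteration cannot be reduced to one. As an application, we obtain input-to-state stability for nonlinear programs without any constraint qualification.
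\end{abstract}

\section{Introduction}
Given a function $f$ and a set-valued mapping $F$, a generalized equation asks for a point $z$ with
\begin{equation}\label{eq:ge}
 f(z)+F(z)\ni 0 .
\end{equation}
The leading example is the Karush--Kuhn--Tucker (KKT) system of a nonlinear program. The Josephy--Newton method replaces $f$ by an affine model and keeps $F$. If the model is affected by a disturbance $v_k$, the iteration reads
\begin{equation}\label{eq:jn}
 f(z_k,v_k)+H(z_k,v_k)(z_{k+1}-z_k)+F(z_{k+1})\ni 0 .
\end{equation}

A solver that runs inside a feedback loop is disturbed persistently, and input-to-state stability (ISS) is then the natural requirement. Cunis and Kolmanovsky \cite{CK} proved that \eqref{eq:jn} is locally ISS under strong regularity, and proposed to relax their regularity and Lipschitz hypotheses. Liu and Kolmanovsky \cite{LK} extended the result to stable solutions of the variational inequalities that describe Nash equilibria. In both works the solution is isolated and all nearby problems are solvable. This excludes every KKT system with nonunique multipliers. The standard theory for nonisolated solutions \cite{Fischer,IK,LW} lets the errors vanish with the residual, so that the steps are summable. Persistent errors destroy summability. They can push the iterates along the solution set and out of the region where the hypotheses hold.

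This paper makes three contributions. We assume that the model of $f$ is accurate to order $p$ with constant $L$, and that $f+F$ is subregular of order $q$ with constant $\kappa$ at a single solution. First, we prove local ISS of a regularized and restarted version of \eqref{eq:jn} whenever
\begin{equation}\label{eq:sg}
 pq>1,\qquad\text{or}\qquad pq=1\ \text{ and }\ 2L\kappa^p<1
\end{equation}
(Theorem~\ref{thm:main}). Some modification of \eqref{eq:jn} is unavoidable, since it may have no solution. Under the hypotheses of \cite{CK}, our regularized step is exactly \eqref{eq:jn}. Second, we prove matching lower bounds for all deterministic methods. Condition \eqref{eq:sg} is necessary, our undisturbed rate and the leading term of our gain are optimal (Theorem~\ref{thm:lower}), and one sequence of evaluation points does not suffice (Theorem~\ref{thm:drift}). Third, we apply the results to degenerate nonlinear programs.

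\section{Preliminaries}
Throughout, $Z$, $W$ and $V$ are real normed spaces, $f:Z\to W$, and $F:Z\mto W$ has a closed graph. The open ball of radius $R$ around $\bar z$ is $\ball_R(\bar z)$. We write $t_+=\max\{t,0\}$ and $\dist(w,\varnothing)=\infty$.

\subsection{Regularity}
Let $S$ be the solution set of \eqref{eq:ge}, and put
\[
 d(z)=\dist(z,S),\qquad r(z)=\dist\big(0,f(z)+F(z)\big).
\]

\begin{definition}
Let $q\in(0,1]$. The mapping $f+F$ is \emph{$q$-subregular} at $\bar z\in S$ if there are $\kappa,R>0$ with
\begin{equation}\label{eq:eb}
 d(z)\le\kappa\, r(z)^q\qquad\text{for all } z\in\ball_R(\bar z).
\end{equation}
\end{definition}

For $q=1$ this is metric subregularity. It is called strong subregularity if, in addition, $\bar z$ is isolated in $S$. A mapping is \emph{strongly regular} at $\bar z$ with constant $\kappa$ if the graph of its inverse agrees near $(0,\bar z)$ with that of a $\kappa$-Lipschitz function defined around $0$. This is more restrictive than strong subregularity.

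\subsection{Newton Methods}
Let $f(\cdot,0)=f$, let $H(\zeta,v):Z\to W$ be linear and bounded, and denote the model at $\zeta$ by
\[
 f_H(z,\zeta,v)=f(\zeta,v)+H(\zeta,v)(z-\zeta).
\]
The hypotheses of \cite{CK}, in Banach spaces, are as follows.
\begin{itemize}
\item[(SR)] The mapping $f_H(\cdot,\bar z,0)+F$ is strongly regular at $\bar z\in S$ with constant $\kappa_H$. Near $(\bar z,\bar z,0)$, the function $f_H$ is Lipschitz continuous, with constants $\gamma_z$ in $\zeta$ and $\gamma_v$ in $v$, and $\kappa_H\gamma_z<1$.
\end{itemize}
Under (SR), the iterate in \eqref{eq:jn} exists, is locally unique and depends Lipschitz continuously on $(z_k,v_k)$ near $(\bar z,0)$, and the iteration is locally ISS \cite{CK}.

For $L>0$ and $p\in[1,2]$ we regularize \eqref{eq:jn} in the manner of the modified Gauss--Newton method \cite{Nesterov}, using
\[
 \Psi(z,\zeta,v)=\dist\big(0,f_H(z,\zeta,v)+F(z)\big)+L\|z-\zeta\|^p .
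\]

\begin{definition}
A \emph{step from $\zeta$ with error $\eps$} is a pair $(z^+,\rho)$ such that, for some $v$ with $\|v\|\le\eps$,
\begin{equation}\label{eq:step}
 \rho=\Psi(z^+,\zeta,v)\le\inf_z\Psi(z,\zeta,v)+\eps-\|v\| .
\end{equation}
\end{definition}

Thus $\eps$ covers both the disturbance and the tolerance of the minimization. If $S\neq\varnothing$, a step exists for every positive tolerance, and in finite dimensions also for tolerance zero.

\subsection{Input-to-State Stability}
Consider an iteration with iterates $z_k$ and errors $\eps_k$. We write $d_k=d(z_k)$, $\bar\eps=\sup_k\eps_k$, $\eps_{-1}=0$, and $\eps_{[j,k)}=\max_{j\le i<k}\eps_i$, with $\eps_{[k,k)}=0$.

\begin{definition}
The iteration is \emph{locally ISS} at $\bar z\in S$ with gain $\gamma\in\mathcal K_\infty$ if there are $\delta>0$ and $\beta\in\mathcal{KL}$ such that $\|z_0-\bar z\|\le\delta$ and $\bar\eps\le\delta$ imply
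\begin{equation}\label{eq:iss}
 d_k\le\beta(d_j+\eps_{j-1},\,k-j)+\gamma(\eps_{[j,k)})
\end{equation}
for all $0\le j\le k$. It is \emph{uniformly ISS} on a class of problems if the same $\delta,\beta,\gamma$ serve for the whole class.
\end{definition}

The case $j=0$ is the usual estimate \cite{JW,CK}, measured by the distance to $S$. The cases $j>0$ say that old errors are forgotten. For a memoryless iteration near an isolated solution they follow by shifting time. We require them explicitly because we admit methods with memory.

\section{Main Results}
We first prove ISS of the restarted method, then establish the lower bounds, and finally compare with the literature.

\subsection{Restarted Newton Method}
\begin{assumption}\label{ass}
The point $\bar z\in S$ and the constants $L,\kappa,R>0$, $p\in[1,2]$, $q\in(0,1]$ satisfy:
\begin{itemize}
\item[(a)] for all $z,\zeta\in\ball_R(\bar z)$ and $\|v\|<R$,
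\[
 \|f_H(z,\zeta,v)-f(z)\|\le L\|z-\zeta\|^p+\|v\| ;
\]
\item[(b)] the error bound \eqref{eq:eb} holds.
\end{itemize}
\end{assumption}

A Lipschitz continuous derivative $H(\cdot,0)=\nabla f$ gives $p=2$, and a H\"older continuous one gives $p\in(1,2)$. The case $p=1$ admits nonsmooth $f$ and coarse models. Lipschitz dependence on $v$ is inessential: in this subsection, Lemma~\ref{lem} and Theorem~\ref{thm:main} are unchanged if $\|v\|$ is replaced in \eqref{eq:step} and (a) by a $\mathcal K_\infty$ function of $\|v\|$. Define
\[
 T(d,\eps)=\kappa\,(2Ld^p+2\eps)^q,\qquad \chi(t)=2L\kappa^p\,t^{pq}.
\]

\begin{lemma}\label{lem}
Every step $(z^+,\rho)$ from $\zeta$ satisfies
\begin{equation}\label{eq:length}
 \|z^+-\zeta\|\le(\rho/L)^{1/p}.
\end{equation}
If Assumption~\ref{ass} holds, $\zeta\in\ball_{R/2}(\bar z)$, and the error is $\eps<R$, then also
\begin{align}
 \rho&\le 2L\,d(\zeta)^p+\eps\le\chi(r(\zeta))+\eps,\label{eq:value}\\
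 r(z^+)&\le\rho+\eps\qquad\text{if } z^+\in\ball_R(\bar z).\label{eq:res}
\end{align}
\end{lemma}
\begin{proof}
The definition of $\Psi$ gives \eqref{eq:length}. Since $d(\zeta)<R/2$, the number $d(\zeta)$ is the infimum of $\|s-\zeta\|$ over $s\in S\cap\ball_R(\bar z)$. For such $s$ we have $-f(s)\in F(s)$, so Assumption~\ref{ass}(a) yields $\Psi(s,\zeta,v)\le 2L\|s-\zeta\|^p+\|v\|$. With \eqref{eq:step} and \eqref{eq:eb}, this proves \eqref{eq:value}. Assumption~\ref{ass}(a) at $z=z^+$ gives $r(z^+)\le\Psi(z^+,\zeta,v)+\|v\|$, and hence \eqref{eq:res}.
\end{proof}

The lemma controls the distance to $S$ but not the motion along $S$. Simply returning to $z_0$ from time to time would stop the drift, but it would discard the accuracy reached and violate \eqref{eq:iss}. We therefore restart an auxiliary sequence $y_k$ instead. When that sequence stops making progress, it must have reached the level of the current errors, and its result can safely replace the main iterate.

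Fix $\lambda\in(0,1)$ and set $y_0=z_0$, $b_0=\infty$. In round $k$, compute a step $(z_k^+,\rho_k)$ from $z_k$ and a step $(y_k^+,\sigma_k)$ from $y_k$. Both have error $\eps_k$, and their disturbances may differ. Then put
\begin{subequations}\label{eq:alg}
\begin{align}
 z_{k+1}&=\begin{cases}z_k^+&\text{if }\rho_k<\sigma_k\le b_k,\\ y_k^+&\text{otherwise},\end{cases}\\
 (y_{k+1},b_{k+1})&=\begin{cases}(y_k^+,\lambda\sigma_k)&\text{if }\sigma_k\le b_k,\\ (z_0,\infty)&\text{otherwise}.\end{cases}
\end{align}
\end{subequations}
We call round $k$ a \emph{restart} if $\sigma_k>b_k$. The method does not use $\kappa$, $q$, $R$, or the size of the errors.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:sg} hold. Take $0<\theta<\lambda<1$, where $\theta=2L\kappa^p$ if $pq=1$, and set
\[
 a=\frac{1+\lambda}{\lambda-\theta},\qquad
 \gamma(\eps)=\kappa\big(2\eps+\chi(a\eps)\big)^q .
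\]
There is $\delta>0$, depending only on these constants, such that every sequence generated by \eqref{eq:alg} with $\|z_0-\bar z\|\le\delta$ and $\bar\eps\le\delta$ satisfies, for all $0\le j\le k$,
\begin{align}
 \|z_k-z_0\|&\le\frac{3\,(2d_0^p+3\bar\eps/L)^{1/p}}{1-\lambda^{1/p}},\label{eq:nodrift}\\
 d_{k+1}&\le T\big(\max\{d_k,\kappa u_k^q\},\eps_k\big),\label{eq:onestep}\\
 d_k&\le\theta^{q(k-j)}\big(d_j+\kappa(a\eps_{j-1})^q\big)+\gamma(\eps_{[j,k)}),\label{eq:mainiss}
\end{align}
where $u_k=a\max\{\eps_{k-1},\eps_k\}$. In particular, \eqref{eq:alg} is locally ISS at $\bar z$ with gain $\gamma$.
\end{theorem}

\begin{proof}
By \eqref{eq:sg}, there is $\bar t>0$ such that $\chi$ is $\theta$-Lipschitz on $[0,\bar t]$. Put
\[
 B=2Ld_0^p+3\bar\eps,\qquad \ell=(B/L)^{1/p}\big/(1-\lambda^{1/p}).
\]
Choose $\delta$ so small that $d_0,\bar\eps\le\delta$ imply
\[
 \delta+3\ell<R/2,\qquad \max\{B,\ a\bar\eps,\ (d_0/\kappa)^{1/q}\}\le\bar t .
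\]

\emph{Step 1: the iterates stay near $z_0$.}
Divide the rounds into runs. A run starts at an index $j$ with $b_j=\infty$, so that $y_j=z_0$. It ends with the first restart $m>j$, where $m=\infty$ is possible. By \eqref{eq:value}, $\sigma_j\le B-2\bar\eps$. The test in \eqref{eq:alg} then gives
\begin{equation}\label{eq:geom}
 \sigma_k\le\lambda^{k-j}(B-2\bar\eps)\qquad (j\le k<m).
\end{equation}
Summing \eqref{eq:length}, we find $\|y_k-z_0\|\le\ell$ throughout the run, including $k=m$. If $m<\infty$, then \eqref{eq:res} gives $r(y_m)\le B-\bar\eps\le\bar t$, and \eqref{eq:value} gives $\sigma_m\le B$. Hence $\|y_k^+-z_0\|\le2\ell$ for all $k$.

We have $z_{k+1}=y_k^+$ unless $\rho_k<\sigma_k\le b_k$. A maximal block of consecutive rounds with $\rho_k<\sigma_k\le b_k$ contains no restart, so it lies within one run. By \eqref{eq:length} and \eqref{eq:geom}, the main iterate travels at most $\ell$ during the block. The block starts from $z_0$ or from some $y_i^+$. Therefore $\|z_k-z_0\|\le3\ell$ for all $k$, which is \eqref{eq:nodrift}. All points $z_k$, $y_k$, $y_k^+$ thus lie in $\ball_{R/2}(\bar z)$.

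\emph{Step 2: one round.}
Let $x_k=(d_k/\kappa)^{1/q}$, so that $x_k\le r(z_k)$ and $2Ld_k^p=\chi(x_k)$. If round $k$ is not a restart, then $z_{k+1}$ comes from a step of value $\min\{\rho_k,\sigma_k\}$. By Lemma~\ref{lem},
\[
 x_{k+1}\le\rho_k+\eps_k\le\chi(x_k)+2\eps_k .
\]
If round $k$ is a restart, then $y_k=y_{k-1}^+$ and $b_k=\lambda\sigma_{k-1}$. The number $t=\sigma_{k-1}+\eps_{k-1}$ satisfies $r(y_k)\le t\le\bar t$ by \eqref{eq:res} and \eqref{eq:geom}. Hence
\[
 \lambda(t-\eps_{k-1})<\sigma_k\le\chi(t)+\eps_k\le\theta t+\eps_k .
\]
This forces $t\le u_k$, and so $x_{k+1}\le\sigma_k+\eps_k\le\chi(u_k)+2\eps_k$. In both cases
\begin{equation}\label{eq:rec}
 x_{k+1}\le\chi(\max\{x_k,u_k\})+2\eps_k ,
\end{equation}
which is \eqref{eq:onestep}.

\emph{Step 3: iteration.}
We have $\theta a+2\le a$, because
\[
 (1-\theta)(1+\lambda)-2(\lambda-\theta)=(1-\lambda)(1+\theta)>0 .
\]
Since $x_0\le\bar t$ and $u_k\le a\bar\eps\le\bar t$, induction in \eqref{eq:rec} gives $x_{k+1}\le\theta\bar t+2\bar\eps\le\bar t$ for all $k$. Now fix $j\le k$, and put $e=\eps_{[j,k)}$ and $X=x_j+a\eps_{j-1}$. We claim that
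\begin{equation}\label{eq:claim}
 x_i\le\theta^{i-j}X+\chi(ae)+2e\qquad(j\le i\le k).
\end{equation}
This is clear for $i=j$. Suppose it holds for some $i<k$. As $\chi(ae)+2e\le ae$, both $x_i$ and $u_i$ are at most $\theta^{i-j}X+ae$. The function $\chi$ is increasing and $\theta$-Lipschitz on $[0,\bar t]$, so
\[
 \chi(\max\{x_i,u_i\})\le\theta^{i+1-j}X+\chi(ae).
\]
By \eqref{eq:rec}, the claim holds for $i+1$. Finally, \eqref{eq:claim} with $i=k$ and the subadditivity of $t\mapsto t^q$ give \eqref{eq:mainiss}.
\end{proof}

Without errors, \eqref{eq:onestep} gives convergence of $d_k$ with Q-order $pq$. For $p=2$ and $q=1$, it reads
\begin{equation}\label{eq:quad}
 d_{k+1}\le2\kappa L\max\{d_k,\kappa u_k\}^2+2\kappa\eps_k .
\end{equation}
Subregularity is also necessary, for each individual problem.

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass}(a) hold with $V=W$ and $f(\zeta,v)=f(\zeta)+v$, and let $1/p<q\le1$. Then \eqref{eq:alg} is locally ISS at $\bar z$ with a gain of the form $c\,\eps^q$ if and only if $f+F$ is $q$-subregular at $\bar z$.
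\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}, since $\gamma(\eps)\le\kappa(a\eps)^q$ for $\eps\le\delta$. Conversely, let $\|z-\bar z\|\le\delta$ and $-v\in f(z)+F(z)$ with $\|v\|\le\delta$. Then $(z,0)$ is a step from $z$ with error $\|v\|$, so \eqref{eq:alg} generates the constant sequence $z_k=z$. Letting $k\to\infty$ in \eqref{eq:iss} gives $d(z)\le c\|v\|^q$. Thus $d(z)\le c\,r(z)^q$ if $r(z)<\delta$. Otherwise $d(z)\le\delta\le\delta^{1-q}r(z)^q$.
\end{proof}

The restarts can be dropped at isolated solutions, and the regularization is inactive under (SR).

\begin{proposition}\label{prop:iso}
In the setting of Theorem~\ref{thm:main}, suppose that $S\cap\ball_R(\bar z)=\{\bar z\}$. For small $\delta$, the plain iteration $z_{k+1}=z_k^+$ satisfies $d_{k+1}\le T(d_k,\eps_k)$ and \eqref{eq:mainiss}, with $d_k=\|z_k-\bar z\|$.
\end{proposition}
\begin{proof}
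On $\ball_{R/2}(\bar z)$ we have $d(z)=\|z-\bar z\|$. Take $0<\bar d<\min\{R/8,\kappa\bar t^{\,q}\}$. Since $T(\bar d,0)\le\theta^q\bar d$, we can reduce $\delta$ so that $\delta\le\min\{\bar d,L\bar d^p\}$ and $T(\bar d,\delta)\le\bar d$. If $\|z_k-\bar z\|\le\bar d$, the step has length at most $3\bar d$ by Lemma~\ref{lem}. Hence $z_{k+1}\in\ball_{R/2}(\bar z)$ and, by the same lemma, $d_{k+1}\le T(d_k,\eps_k)\le\bar d$. By induction this holds for all $k$. It implies \eqref{eq:rec}, so Step~3 applies.
\end{proof}

\begin{proposition}\label{prop:exact}
Let (SR) hold, and let either $p>1$, or $p=1$ and $L=\gamma_z$. For $(z_k,v_k)$ near $(\bar z,0)$, the local solution of \eqref{eq:jn} is the only minimizer of $\Psi(\cdot,z_k,v_k)$.
\end{proposition}

The proof is in the appendix. If $H(\cdot,0)=\nabla f$, then (SR) implies Assumption~\ref{ass} with $p=2$ and $q=1$, after rescaling the norm of $V$. The two propositions then recover the ISS property of \cite{CK}. For coarser models, (SR) need not imply \eqref{eq:sg}. The estimate of \cite{CK} nevertheless holds for the plain iteration with exact minimization, by Proposition~\ref{prop:exact}.

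\subsection{Optimality of the Condition, Rate and Gain}
Fix $L,\kappa,R,p,q$, and let $\mathcal P$ be the class of all problems satisfying Assumption~\ref{ass} with these constants. A \emph{method} is any deterministic rule of the following kind. It knows $Z$, $W$, $F$, $z_0$ and the constants. In round $k$, it selects finitely many points $\zeta$ on the basis of all earlier rounds. For each of them it receives $f(\zeta,v)$ and $H(\zeta,v)$ for some $v$ with $\|v\|\le\eps_k$. It then returns $z_{k+1}$. Memory and computation are unlimited.

\begin{remark}\label{rem:tol}
With exact minimization, \eqref{eq:alg} is a method in this sense. Where minimizers fail to exist, one can require $\rho\le(1+\tau)\inf\Psi$ for a fixed $\tau>0$. This is always possible: if $\inf\Psi=0$, then $\Psi(\zeta,\zeta,v)=0$ because $F$ has a closed graph. Lemma~\ref{lem} then holds with $\eps=(1+\tau)\|v\|$ and with $2L$ replaced by $2(1+\tau)L$ in \eqref{eq:value} and in $\chi$. The proof of Theorem~\ref{thm:main} carries over with the same replacement in $T$, $\theta$ and $B$, and \eqref{eq:sg} persists for small $\tau$.
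\end{remark}

\begin{theorem}\label{thm:lower}
Let $D_0>0$, $\eps\ge0$, and
\[
 D_{k+1}=\min\{D_k,T(D_k,\eps)\}.
\]
For every method, every $N\in\mathbb N$ and every $\nu>0$, there are a problem in $\mathcal P$ with a unique solution, a starting point with $d_0=D_0$, and a constant disturbance of norm at most $\eps$, such that $d_k\ge D_k-\nu$ for $k=0,\dots,N$.
\end{theorem}

\begin{proof}
For $\eta>0$, let $E_0=D_0$ and
\[
 E_{k+1}=\min\{E_k,\ T((E_k-\eta)_+,\eps)\}.
\]
By continuity, we can fix $\eta$ such that $E_k>\eta$ and $E_k-\eta\ge D_k-\nu$ for $k\le N$. Put $\psi(t)=L(t-\eta)_+^p$ and
\[
 h_0=\tfrac12(E_0/\kappa)^{1/q},\qquad h_{k+1}=\psi(E_k)+\eps .
\]
Then $0<E_k\le\kappa(2h_k)^q$ for $k\le N$.

\emph{The problems.}
Let $I=\{0,\dots,N\}\times\mathbb N$, $Z=c_0(I)$ and $V=W=\ell_\infty(I)$, all with the supremum norm. We regard their elements as arrays with rows $0,\dots,N$. For $\mathbf n=(n_0,\dots,n_N)\in\mathbb N^{N+1}$, let $\xi(\mathbf n)$ have the entry $E_k$ at $(k,n_k)$ for each $k$, and zeros elsewhere. Define
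\[
 F(\xi(\mathbf n))=\{w\in W: w_{k,n_k}=h_k \text{ for } k=0,\dots,N\},
\]
and let $F$ be empty at all other points. The graph is closed, since distinct points $\xi(\mathbf n)$ are at least $E_N$ apart.

The function $f$ depends on a hidden index $\mathbf m\in\mathbb N^{N+1}$. Let $s_k$ be the row with entry $-1$ at position $m_k$ and $+1$ elsewhere. The rows of $f$ are
\[
 f(z)_0=h_0s_0,\qquad f(z)_{k+1}=\big(\psi(z_{k,m_k})+\eps\big)s_{k+1}.
\]
Set $f(\zeta,v)=f(\zeta)+v$. If $p=1$, take $H=0$; then $\psi$ is $L$-Lipschitz. If $p>1$, take $H=\nabla f$; then $|\psi'(t)-\psi'(t')|\le Lp|t-t'|^{p-1}$. In both cases Assumption~\ref{ass}(a) holds on all of $Z$.

The point $\bar z=\xi(\mathbf m)$ solves \eqref{eq:ge}. Let $\mathbf n\ne\mathbf m$, and let $k$ be the first index with $n_k\ne m_k$. Then $f(\xi(\mathbf n))_{k,n_k}=h_k$, so $r(\xi(\mathbf n))\ge2h_k$. On the other hand, $\|\xi(\mathbf n)-\bar z\|=E_k$, as the $E_k$ are nonincreasing. Thus $S=\{\bar z\}$ and \eqref{eq:eb} holds on all of $Z$. Take $z_0=0$, so that $d_0=D_0$.

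\emph{The hidden index.}
Let $v$ have row $0$ equal to zero and row $k$ equal to $-\eps s_k$ for $k\ge1$. Row $k+1$ of both $f(\zeta,v)$ and $H(\zeta,v)$ then vanishes whenever $|\zeta_{k,m_k}|\le\eta$.

We choose $m_0,\dots,m_N$ in turn. Suppose that rounds $0,\dots,k-1$ have been answered. This determines $z_k$ and all points selected in rounds $0,\dots,k$. These are finitely many elements of $c_0(I)$, so there is $m_k$ such that all their entries at $(k,m_k)$ have modulus at most $\eta$. Answer round $k$ with the true rows $0,\dots,k$, which depend only on $m_0,\dots,m_k$, and with zeros in the other rows. By the choice of $m_k,\dots,m_{N-1}$, these zeros are the true values for the final $\mathbf m$. The entry $(k,m_k)$ now shows that $\|z_k-\bar z\|\ge E_k-\eta\ge D_k-\nu$.
\end{proof}

Under \eqref{eq:sg}, for small $D_0$ and $\eps$ with $T(D_0,\eps)\le D_0$, Proposition~\ref{prop:iso} gives $d_k\le D_k$. So $D_k$ is the exact minimax error after $k$ rounds on the problems in $\mathcal P$ with a unique solution. For $\eps=0$, it is the exact minimax error on all of $\mathcal P$ near $\bar z$, by \eqref{eq:onestep}.

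\begin{corollary}\label{cor:sharp}
A method that is uniformly ISS on $\mathcal P$ exists if and only if \eqref{eq:sg} holds. For small $\eps$, its gain is at least
\[
 \gamma_*(\eps)=\begin{cases}\kappa(2\eps)^q&\text{if }pq>1,\\ \kappa\big(2\eps/(1-2L\kappa^p)\big)^q&\text{if }pq=1.\end{cases}
\]
The gain $\gamma$ of Theorem~\ref{thm:main} satisfies $\gamma/\gamma_*\to1$, as $\eps\to0$ in the first case and as $\lambda\to1$ in the second.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main} with Remark~\ref{rem:tol}. Let a method be uniformly ISS with gain $\tilde\gamma$, and let $D\in(0,\delta]$ and $\eps\in[0,\delta]$ satisfy $D\le T(D,\eps)$. Theorem~\ref{thm:lower} with $D_0=D$ gives $D-\nu\le\beta(D,N)+\tilde\gamma(\eps)$ for all $N$ and $\nu$. Hence $\tilde\gamma(\eps)\ge D$. If \eqref{eq:sg} fails, then $D\le T(D,0)$ for all small $D$, which contradicts $\tilde\gamma(0)=0$. If \eqref{eq:sg} holds, take $D=\gamma_*(\eps)$. The limits follow from $\chi(a\eps)=o(\eps)$ if $pq>1$, and from $2+\theta a\to2/(1-\theta)$ if $pq=1$.
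\end{proof}

Under (SR), neither the small-gain condition nor the gain in \cite{CK} carries a factor $2$. Corollary~\ref{cor:sharp} shows that this factor cannot be avoided under subregularity. The necessity of \eqref{eq:sg} is a statement over all normed spaces, and we do not claim it in a fixed finite dimension. The bound $\kappa(2\eps)^q$ on the gain, however, holds already for one unknown.

\begin{remark}
Let $Z=\mathbb R$ and $W=\mathbb C\cong\mathbb R^2$. Take $F(z)=\{\eps e^{\ii z/\eta}\}$ with $\pi\eta=\kappa(2\eps)^q$, $f\equiv-\eps e^{\ii\vartheta}$, and $H=0$. With $\Delta=\dist(z/\eta-\vartheta,2\pi\mathbb Z)/\pi\in[0,1]$, we have $d(z)=\pi\eta\Delta$ and $r(z)\ge2\eps\Delta$, so \eqref{eq:eb} holds. The additive disturbance $v=-f$ makes the iterates independent of $\vartheta$. If $\vartheta+\pi$ is a cluster point of $z_k/\eta$ modulo $2\pi$, then $\limsup_k d_k=\kappa(2\eps)^q$.
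\end{remark}

\subsection{Necessity of the Second Sequence}
The next result rules out every method that works with a single sequence, whatever damping, regularization or memory it uses. It relies on the cases $j>0$ of \eqref{eq:iss}.

\begin{theorem}\label{thm:drift}
No method that evaluates the model only at $z_k$ in round $k$ is uniformly ISS on $\mathcal P$. This holds for all values of the constants, and even if $\mathcal P$ is restricted to $Z=\mathbb R$, $W=\mathbb R^2$ and smooth $f$.
\end{theorem}

\begin{proof}
Suppose that such a method satisfies \eqref{eq:iss} with $\beta$, $\gamma$ and $\delta<R$. Identify $W$ with $\mathbb C$. For $v=(v',v'')\in\mathbb C^2$, let $f(\zeta,v)=f(\zeta)+v'$, $H(\zeta,v)=f'(\zeta)+v''$, and $\|v\|=|v'|+2R|v''|$. Choose $h>0$ and $\eta=\kappa h^q/\pi$ with $3h\le\delta$ and $\pi\eta\le\delta$. Let $z_0=0$ and
\[
 F(z)=\begin{cases}\{he^{\ii z/\eta},0\}&\text{if }|z|\le R,\\ \{he^{\ii z/\eta}\}&\text{otherwise}.\end{cases}
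\]

\emph{The problems.}
The function $f\equiv0$ gives a problem in $\mathcal P$ with $S=[-R,R]$ and $\bar z=0$. Next let $f=-he^{\ii\phi}$, where $\phi$ is smooth and nonincreasing. Put $\Theta(z)=z/\eta-\phi(z)$ and $\Delta(z)=\dist(\Theta(z),2\pi\mathbb Z)/\pi\in[0,1]$. The solutions are the zeros of $\Delta$. Since $\Theta'\ge1/\eta$,
\[
 d\le\pi\eta\Delta,\qquad r\ge\min\{h,2h\sin(\pi\Delta/2)\}\ge h\Delta .
\]
Hence \eqref{eq:eb} holds on $\mathbb R$, and there is a solution $\bar z$ with $|\bar z|\le\delta$.

Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We use constant phases $\phi$ and the phases
\begin{equation}\label{eq:phase}
 \phi(z)=\vartheta+s\,\omega\big((z-z^*)/\eta\big).
\end{equation}
Here $s\in(0,1]$ is fixed so small that $|f'|\le\min\{L/2,h/(2R)\}$ and $|f''|\le2L$, whatever $\vartheta$ and $z^*$ are. The linearization error over a distance $t$ is then at most $L\min\{t,t^2\}\le Lt^p$. All these problems therefore belong to $\mathcal P$.

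\emph{The answers.}
Let $\nu=s\eta/4$ and $M=\beta(\delta,0)+\gamma(\delta)$. Choose $N\ge1$ with $\beta(M+\delta,N)\le\nu/2$. Then choose $\alpha\in(0,1/N]$ with $\gamma(hN\alpha)\le\nu/2$. Answer round $k$ with the value $-he^{\ii k\alpha}$ and the slope $0$. This defines a single sequence $\{z_k\}$. For each of the problems above, the answers have errors at most $3h\le\delta$. For each of them, \eqref{eq:iss} thus gives $d_k\le M$ for all $k$, and
\begin{equation}\label{eq:window}
 k\ge N,\quad \eps_{[k-N,k)}\le hN\alpha\quad\Longrightarrow\quad d_k\le\nu .
\end{equation}

\emph{The contradiction.}
For $k\ge N$, apply \eqref{eq:window} to the constant phase $\phi\equiv k\alpha$. We obtain an integer $n_k$ with
\[
 |z_k-z_k^*|\le\nu,\qquad z_k^*=\eta(k\alpha+2\pi n_k).
\]
The problem $f\equiv0$ shows that $|z_k|\le R+M$, so $n_k\to-\infty$. Hence there is $k\ge2N$ such that $n_k<n_j$ whenever $k-N\le j<k$. For these $j$,
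\[
 z_j\ge z_k^*+\eta(2\pi-N\alpha)-\nu>z_k^*+2\eta .
\]
Now take \eqref{eq:phase} with $\vartheta=k\alpha$ and $z^*=z_k^*$. At the points $z_{k-N},\dots,z_{k-1}$, this problem has the value $-he^{\ii k\alpha}$ and the slope $0$. So \eqref{eq:window} applies to it, and it has a solution $z$ with $|z-z^*|\le2\nu=s\eta/2$. But at such a point
\[
 \Theta(z)-2\pi n_k=(z-z^*)/\eta-s\in[-3s/2,-s/2],
\]
and this interval contains no multiple of $2\pi$.
\end{proof}

\subsection{Related Results}
The closest results are the ISS theorems of \cite{CK} and \cite[Theorem~5]{LK}, both for isolated solutions. For constant perturbations, stability of Newton sequences was characterized by strong regularity in \cite{DR} and by strong subregularity in \cite[Theorem~6.6]{CDK}. Corollary~\ref{cor:iff} is a converse in the same spirit. ISS with respect to a set of minimizers is known for gradient methods under growth conditions around the whole set \cite{Sontag}, in which case drift does no harm.

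For nonisolated solutions and vanishing errors, the basic frameworks are those of \cite{Fischer,IK}. Lee and Wright \cite{LW} treat H\"older error bounds for maximal monotone $F$ and positive semidefinite Jacobian approximations. For a Lipschitz derivative, they obtain Q-superlinear convergence of $d_k$ for $q>(\sqrt{33}-1)/8$ and R-superlinear convergence for $q>1/2$. Theorem~\ref{thm:main} gives Q-order $2q$ for every $q>1/2$, needs no monotonicity, and allows persistent errors. Their subproblem is cheaper, though. Ours is convex if $F$ has a convex graph, but in general it is a nonconvex problem that must be solved globally up to the tolerance.

For $F=0$ and $p=2$, the step \eqref{eq:step} is that of Nesterov \cite{Nesterov}. Lemma~\ref{lem} is the usual comparison argument for such prox-linear steps; see \cite{DL}, and \cite{PRKH} for statistical noise. The restart test is reminiscent of the watchdog technique \cite{CPLP}, and the drift in Theorem~\ref{thm:drift} resembles that of pseudoinverse control in robotics \cite{KH}. Theorem~\ref{thm:lower} uses the resisting oracle technique of \cite{NY}. Lower bounds have recently been obtained for other problem classes, including fixed-point problems \cite{JR}, Gauss--Newton methods for nonlinear systems \cite{YG}, and a scalar problem with inexact observations \cite[Theorem~H.2]{AGN}.

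\section{Applications}
Consider the nonlinear program
\begin{equation}\label{eq:nlp}
 \min_{x\in\mathbb R^n}J(x)\quad\text{subject to}\quad g(x)\in\{0\}^l\times\mathbb R_-^m,
\end{equation}
where $J$ and $g$ have locally Lipschitz second derivatives. Let $\mathcal L(x,\mu)=J(x)+\langle\mu,g(x)\rangle$. The KKT system is \eqref{eq:ge} with $z=(x,\mu)$, $f=(\nabla_x\mathcal L,-g)$, and $F$ the normal cone mapping of $\mathbb R^{n+l}\times\mathbb R_+^m$. Strong regularity of this system requires linearly independent gradients of the active constraints.

Let $\bar z=(\bar x,\bar\mu)$ be a KKT point, and let $\mathcal M$ be the set of multipliers at $\bar x$. We use the following known fact; see \cite{IKS} and \cite[Section~1.3]{IS}. If $\bar\mu$ is noncritical, and in particular if the second-order sufficient condition holds at $(\bar x,\bar\mu)$, there is $\kappa>0$ with
\begin{equation}\label{eq:kkt}
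 \|x-\bar x\|+\dist(\mu,\mathcal M)\le\kappa\|w\|
\end{equation}
for all $(z,w)$ near $(\bar z,0)$ such that $w\in f(z)+F(z)$.

\begin{proposition}
Let $\bar\mu$ be noncritical, and let $f$ and $\nabla f$ be evaluated with additive errors. Take $p=2$, and let $2L>0$ be a Lipschitz constant of $\nabla f$ near $\bar z$ for the norm $\|z\|=\|x\|+\|\mu\|$. Then \eqref{eq:alg} is locally ISS at $\bar z$ for every $\lambda\in(0,1)$. It satisfies \eqref{eq:nodrift} and \eqref{eq:quad} with $d_k=\|x_k-\bar x\|+\dist(\mu_k,\mathcal M)$.
\end{proposition}
\begin{proof}
By \eqref{eq:kkt} with $w=0$, the set $S$ agrees with $\{\bar x\}\times\mathcal M$ near $\bar z$. So the left-hand side of \eqref{eq:kkt} equals $d(z)$ near $\bar z$. This gives \eqref{eq:eb} with $q=1$ at points of small residual. At the other points, \eqref{eq:eb} holds once $R$ is small. Assumption~\ref{ass}(a) follows from Taylor's formula if errors $v'$ in $f$ and $v''$ in $\nabla f$ are measured by $\|v\|=\|v'\|+2R\|v''\|$. Theorem~\ref{thm:main} now applies.
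\end{proof}

No constraint qualification is needed, and $\mathcal M$ may be unbounded. With equality constraints only, each step is a convex program. With inequalities, it splits into finitely many convex programs, one for each complementarity pattern.

For example, minimize $x^2$ subject to $x^2=0$. Here $S=\{0\}\times\mathbb R$, and \eqref{eq:kkt} holds at every $\bar\mu\ne-1$. At $x=0$, the subproblem \eqref{eq:jn} is infeasible under any nonzero error in the constraint value. At $\mu=-1$ the residual is of order $d^2$, so no linear error bound holds along all of $S$. Nevertheless, \eqref{eq:alg} is locally ISS at each $\bar\mu\neq-1$, and \eqref{eq:nodrift} keeps the multipliers away from $-1$ for all time.

\section{Conclusions}
Newton methods can be made input-to-state stable without strong regularity. An error bound at one solution and the small-gain condition \eqref{eq:sg} suffice, once the step is regularized and a second sequence prevents drift. The condition, the leading term of the gain, and the number of evaluation points are all optimal in the worst case. It remains open whether cheaper subproblems give the same guarantees for monotone $F$, and what the exact threshold is in a fixed finite dimension.

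\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $(\zeta,v)=(z_k,v_k)$. All limits below are taken as $(\zeta,v)\to(\bar z,0)$. Let $s$ be the $\kappa_H$-Lipschitz localization of $(f_H(\cdot,\bar z,0)+F)^{-1}$. The function $G=f_H(\cdot,\zeta,v)-f_H(\cdot,\bar z,0)$ is affine. On a fixed ball around $\bar z$ it is bounded by $\gamma_z\|\zeta-\bar z\|+\gamma_v\|v\|$, so its Lipschitz constant $c$ tends to $0$. The local solution $\hat z$ of \eqref{eq:jn} tends to $\bar z$ and satisfies $\hat z=s(-G(\hat z))$.

Suppose that $\Psi(z,\zeta,v)\le\Psi(\hat z,\zeta,v)=L\|\hat z-\zeta\|^p$, and put $\varrho=\dist(0,f_H(z,\zeta,v)+F(z))$. Then $\|z-\zeta\|\le\|\hat z-\zeta\|$ and
\[
 \varrho\le L\|\hat z-\zeta\|^p-L\|z-\zeta\|^p\le L'\|z-\hat z\|,
\]
where $L'=L$ if $p=1$, and $L'=Lp\|\hat z-\zeta\|^{p-1}\to0$ if $p>1$. In particular, $z\to\bar z$ and $\varrho\to0$, uniformly over all such $z$. Every small $w\in f_H(z,\zeta,v)+F(z)$ therefore satisfies $z=s(w-G(z))$. Letting $\|w\|\to\varrho$, we obtain
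\[
 \|z-\hat z\|\le\kappa_H\big(\varrho+c\|z-\hat z\|\big)\le\kappa_H(L'+c)\|z-\hat z\| .
\]
Near $(\bar z,0)$ we have $\kappa_H(L'+c)<1$, and hence $z=\hat z$.
\end{proof}

\end{document}
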